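# Sharp Limits of Self-Labeling Refinement under Momentum Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

SANE (Zhou, Xiong, Yuan and Hoi, 2021) refines the label of a crop with the network's prediction on a second crop, and then trains on a momentum mixup of the refined labels. Its recovery guarantee allows a corrupted fraction $\rho\le\delta/32$ at class separation $\delta$, but leaves the mixup out. We determine how far this guarantee extends to the two modules together. We keep the scalar labels, quadratic loss and one-hidden-layer network of that analysis. We use the expected loss and a constant refinement weight $\alpha$, and send the width to infinity before the time.

First, the mixup weight $\lambda$ has the exact stability threshold $4/(4+\alpha^2)$. Below it, small-step gradient descent converges whenever the tangent kernel is nondegenerate. Above it, training diverges on clean, perfectly clustered data for an admissible activation. Second, let $\lambda<4/5$, and allow crops to overlap with mixed queries as long as their clean labels agree. With $K$ images, small $\delta$ and large $K$, the worst-case tolerance for exact recovery is $\Theta(\delta^q/K)$ under momentum mixup (for $\lambda\ne2/3$) and $\Theta(\delta\log\log K/\log K)$ under vanilla mixup. For $\alpha\ge1-\delta/8$, the tolerance of momentum mixup for recovering most labels is $\delta^p$ up to a logarithm. The exponents $p$ and $q$ are explicit. They exceed one exactly when $\lambda>1/2$ and $\lambda>2/3$, respectively.

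## 1 Introduction

Contrastive learning manufactures its labels from random crops, and these labels can be semantically wrong. SANE [1] repairs them with two modules. The *self-labeling refinery* combines the given label of a query with the current prediction on a positive, that is, another crop of the same image. *Momentum mixup* then blends one query with the positive of another, and blends their refined labels in the same proportion. The final loss gives weight $1-\lambda$ to the original examples and weight $\lambda$ to the mixed ones.

**Motivation.** Theorem 2 of [1] concerns the refinery alone. For unit-norm crops in very small clusters, it asserts exact label recovery when $\rho\le\delta/32$ and the refinement weight is at least $1-3\delta/4$. Momentum mixup is supported by experiments and by an informal argument that its labels are more accurate than those of vanilla mixup. Together, however, the modules form a feedback loop. Predictions on real crops become targets on mixed queries, and fitting those targets changes the predictions on real crops. We ask how much of the guarantee survives this loop.

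**Contributions.** We give bounds and matching examples for the expected quadratic loss, with a constant refinement weight $\alpha$ and in the wide-network limit.

The first result is a stability threshold (Theorem 1). If $\lambda<4/(4+\alpha^2)$, small-step training converges for every nondegenerate tangent kernel. For every larger $\lambda$ we give an increasing analytic activation and a clean dataset, both allowed by [1], on which the prediction at every image diverges for every step size.

The second result determines the worst-case noise tolerance for $\lambda<4/5$ (Theorems 2 and 3). For unit-norm crops, a tolerance of order $\delta$ survives momentum mixup. The reason is that a mixture of two distinct unit vectors is never itself a crop. Once mixtures can overlap with crops, the tolerance changes, even if clean labels never conflict. For $K$ images and small $\delta$ it is as follows.

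| Training scheme | Tolerance $\rho$ for exact recovery | Range |
|---|---|---|
| Refinery without mixing | at least a constant times $\delta$ | all $K$ |
| Refinery with vanilla mixup | $\Theta(\delta\log\log K/\log K)$ | $\log K\ge1/\delta$ |
| Refinery with momentum mixup | $\Theta(\delta^q/K)$ | $K\gtrsim\log(1/\delta)$, $\lambda\ne2/3$ |

Thus, in the worst case, momentum mixup is much less robust than vanilla mixup. The damage is also not confined to a few images. When $\lambda>1/2$ and $\alpha\ge1-\delta$, corrupting a fraction $O(\delta^p\log^{p-1}(1/\delta))=o(\delta)$ of each image's crops can make 90% of the refined labels wrong. The exponent $p$ is optimal.

**Other Related Work.** The data model of [1] comes from Li et al. [2], who proved a tolerance of $\delta/8$ for early stopping. Self-distillation under label noise is analyzed in [3, 4, 5], without mixing. For mixup [6] with fixed labels, Guo et al. [7] identified *manifold intrusion*, a conflict between mixed and clean labels. Chidambaram et al. [8] computed the mixup-optimal predictor and proved that such conflicts can cause errors. Our operator $M$ is the scalar form of their formula. Liu et al. [9] studied the noise that mixing itself adds. We exclude intrusion, so all errors in Theorems 2 and 3 originate in corrupted labels.

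Mixing a network's own predictions is the basis of interpolation consistency training, which Verma et al. [10] analyze as a regularizer. Arazo et al. [11] observed experimentally that bootstrapping with mixup may fail to converge under heavy noise. We know of no earlier sharp stability or corruption threshold for this combination.

Several ideas in the proofs have precedents. Moving a wrong label along interpolated examples resembles Carlini's empirical poisoning attack [12]. Stability through a positive quadratic form, and divergence without one, are classical in temporal-difference learning [13, 14]. We use the tangent-kernel limit [15] and the resolvent argument for Ritt operators [16]. The equations for our exponents are analogous to the tail-index equations of random recursions [17].

## 2 Inspiration: A Stability Analysis of SANE

We first write the full method in the setting that [1] uses for the refinery. We then locate its stability threshold.

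**Review of SANE.** There are $K$ equally likely images. Image $i$ has a crop distribution $\pi_i$ on the closed unit ball of $\mathbb R^d$. These distributions are mutually singular, so a crop determines its image. Put $\pi=K^{-1}\sum_i\pi_i$. A crop $x$ has an observed label $y(x)\in[-1,1]$ and inherits the true label $y^*(x)$ of its image. The network has even width $k$ and weight rows $u_1,\dots,u_k$:
$$f(W,x)=k^{-1/2}\sum_{j=1}^k(-1)^j\phi(u_j^\top x).$$

Fix $\alpha\in[0,1]$, $\lambda\in(0,1)$ and $\kappa>0$, and write $\Lambda=\lambda/(1-\lambda)$. Draw two images independently, and draw two independent crops $X_j,\tilde X_j$ from the $j$-th one. At iteration $t$ the refined labels are
$$\bar y_j=(1-\alpha)y(X_j)+\alpha f(W_t,\tilde X_j),\qquad j=1,2.$$
With an independent $\theta\sim\mathrm{Beta}(\kappa,\kappa)$, the mixed query is
$$Z=\theta X_1+(1-\theta)\tilde X_2\quad\text{(momentum)},\qquad Z=\theta X_1+(1-\theta)X_2\quad\text{(vanilla)}.$$
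Training runs $W_{t+1}=W_t-\eta\nabla\mathcal L_t(W_t)$, where
$$\mathcal L_t(W)=\frac{1-\lambda}2\,\mathbb E\big(f(W,X_1)-y(X_1)\big)^2+\frac\lambda2\,\mathbb E\big(f(W,Z)-\theta\bar y_1-(1-\theta)\bar y_2\big)^2.$$
These are Eqns. (5), (8) and (9) of [1] in expectation. We make the same simplifications as its Theorem 2: scalar labels, quadratic loss, no sharpening and no leave-one-out label.

**Stability Analysis.** Let $Pg(x)$ be the average of $g$ over the crops of the image of $x$, and put $Q=(I+P)/2$. Under either mixup, $Z=\theta X+(1-\theta)X'$ with independent $X,X'\sim\pi$. Let $\pi'$ be the law of $Z$, and define
$$Mg(z)=\mathbb E[\theta g(X)+(1-\theta)g(X')\mid Z=z],\qquad \nu=(1-\lambda)\pi+\lambda\pi',\qquad w=\lambda\frac{d\pi'}{d\nu}.$$
So $w(x)\in[0,1]$ is the share of the training weight at $x$ that comes from mixed queries. We set $Mg=0$ where $w=0$.

Write $f=f(W_t,\cdot)$. For momentum mixup, the mean target given $(\theta,X,X')$ is
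$$\theta\big[(1-\alpha)y+\alpha Pf\big](X)+(1-\theta)\big[(1-\alpha)Py+\alpha f\big](X').$$
The exchange $(\theta,X,X')\mapsto(1-\theta,X',X)$ preserves both the joint law and $Z$. Hence the mean target given $Z$ is $MQ((1-\alpha)y+\alpha f)$. For vanilla mixup it is $M((1-\alpha)y+\alpha Pf)$. Therefore $\nabla\mathcal L_t(W_t)=\int(Af-By)\,\nabla_Wf\,d\nu$, where
$$\begin{aligned}
\text{momentum:}&\quad A=I-\alpha wMQ,&\quad By&=(1-w)y+(1-\alpha)wMQy,\\
\text{vanilla:}&\quad A=I-\alpha wMP,&\quad By&=(1-w)y+(1-\alpha)wMy.
\end{aligned}\tag{1}$$
Momentum mixup evaluates the teacher on the same crop that it mixes in. Half of the teacher's error therefore bypasses the averaging operator $P$.

Let $\mathcal H$ be the integral operator on $L^2(\nu)$ with kernel $x^\top x'\,\mathbb E_{u\sim N(0,I)}[\phi'(u^\top x)\phi'(u^\top x')]$.

**Assumption 1.** The activation is twice differentiable with $|\phi(0)|,|\phi'|,|\phi''|\le\Gamma$. The entries of $W_0$ are independent standard Gaussians.

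**Assumption 2.** The operator $\mathcal H$ is injective.

Assumption 1 is that of [1]. Assumption 2 is the analogue of its condition that the network covariance matrix be positive definite. It holds for every non-affine $\phi$ when the crops share a constant nonzero coordinate (Lemma 1).

**Theorem 1.** *The following hold for both mixups and every $\kappa>0$.*

*(1) Let $\lambda<4/(4+\alpha^2)$, so that $\zeta=1-\alpha\sqrt\Lambda/2>0$. Then $Af=By$ has a unique solution $f_\infty\in L^2(\nu)$. Under Assumptions 1 and 2, for $0<\eta\le\zeta^2/(27\Gamma^2)$ and every $\epsilon>0$,*
$$\lim_{t\to\infty}\limsup_{k\to\infty}\Pr\big(\|f(W_t,\cdot)-f_\infty\|_{L^2(\nu)}>\epsilon\big)=0.$$

*(2) Let $\lambda>4/(4+\alpha^2)$. There is a strictly increasing analytic activation satisfying Assumption 1 with the following property. For all large $K$ there are unit vectors $c_1,\dots,c_K$, each the only crop of its image, for which Assumption 2 holds and*
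$$\lim_{t\to\infty}\liminf_{k\to\infty}\Pr\Big(\min_i|f(W_t,c_i)|>C_0\Big)=1$$
*for every labeling, every $\eta>0$ and every $C_0$.*

The proof is in Appendix B. The data in part (2) have cluster radius zero, and their labels may be clean. Thus no restriction on the radius or the corruption level can push a general wide-network guarantee past the threshold. As $\alpha\to1$, the threshold tends to $4/5$.

## 3 Noise Tolerance of Self-Labeling with Mixup

From now on $\lambda<4/5$, so Theorem 1(1) applies for every $\alpha$. The positive constants $c,C,\delta_0$ depend only on $\lambda$ and $\kappa$.

**Definition 1** ($(\rho,\delta)$-corrupted population)**.** The functions $y^*$ and $y$ take values in a set of class labels in $[-1,1]$ that are pairwise at least $\delta$ apart. Every image satisfies $\pi_i(y\ne y^*)\le\rho$. Finally, there is no manifold intrusion: $w\,(My^*-y^*)=0$ holds $\pi$-almost everywhere.

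The last condition says that clean mixed labels are correct wherever mixed queries overlap with real crops. It is automatic for unit-norm crops.

We study the limiting refined label, averaged over the positive:
$$\bar y=(1-\alpha)y+\alpha Pf_\infty.$$
A crop is *recovered* if its true label is the unique class label nearest to $\bar y$. Let $\mathrm{Err}$ be the $\pi$-mass of the crops that are not recovered. Our proofs establish recovery and failure with strict margins. Under the hypotheses of Theorem 1(1), the conclusions therefore also describe the trained network at any sufficiently late iteration, with high probability once the width is large enough.

The broader data model does no harm by itself. Without mixing, we have the vanilla equations with $M=I$ and $w=\lambda$. Applying $P$ gives $Pf_\infty=Py$. Hence $|\bar y-y^*|\le2(1-\alpha)+2\rho$, and all crops are recovered when $\rho$ and $1-\alpha$ are both below $\delta/8$.

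### 3.1 Momentum Mixup

**Critical Exponents.** For $r\ge1$ define
$$c_r=\max_{0\le x\le1}x^{r-1}(1-x)=\frac{(r-1)^{r-1}}{r^r},\qquad N(r)=2\Lambda\,c_r\,\mathbb E\theta^r,$$
with $c_1=1$. The function $N$ is continuous and decreasing, with $N(1)=\Lambda$ and $N(2)<1$. Put
$$p=\min\{r\ge1:N(r)\le1\},\qquad q=\min\{r\ge1:N(r)\le2^r\}.$$
Then $1\le q\le p<2$. We have $p>1$ exactly when $\lambda>1/2$, and $q>1$ exactly when $\lambda>2/3$. The setting $\lambda=3/4$, $\kappa=2$ from the ablation in [1] gives $p\approx1.4$ and $q\approx1.1$. The exponent $p$ approaches $2$ as $\lambda\to4/5$ and $\kappa\to0$.

**Theorem 2.** *Consider momentum mixup on $(\rho,\delta)$-corrupted populations with $K$ images, where $\lambda<4/5$ and $\delta\le\delta_0$.*

*(1) Exact recovery. If $\lambda\ne2/3$, $\alpha\ge1-\delta/8$ and $\rho\le c\,\delta^q/K$, then $\mathrm{Err}=0$. Conversely, for every $K\ge C\log(1/\delta)$ there is a population with $\rho\le C\delta^q/K$ on which $\mathrm{Err}>0$ for every $\alpha\in[0,1]$.*

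*(2) Partial recovery. If $\lambda\ne1/2$ and $\alpha\ge1-\delta/8$, then*
$$\mathrm{Err}\le C\rho/\delta^p.$$
*Conversely, for every $\gamma\in(0,0.9]$ and all sufficiently large $K$ there is a population with*
$$\rho\le C\gamma\,\delta^p\big(1+\gamma\log(1/\delta)\big)^{p-1}$$
*on which $\mathrm{Err}\ge\gamma$ for every $\alpha\ge1-\delta$.*

*(3) Unit-norm crops. If all crops have norm one, $\alpha\ge1-\delta/8$ and $\rho\le\delta/40$, then $\mathrm{Err}=0$.*

*At the excluded values of $\lambda$, the guarantees in (1) and (2) hold with $\rho\log(1/\delta)$ in place of $\rho$. The converses hold for every $\lambda<4/5$. Their populations have dimension $O(\log(1/\delta))$ and satisfy Assumption 2 for every non-affine activation allowed by Assumption 1.*

Appendix C.2 gives a roadmap and the proof. In part (2), the two bounds agree up to constants whenever $\lambda\ne1/2$ and $\gamma\le1/\log(1/\delta)$.

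Here is the intuition for the exponents. Suppose that a set of crops carries some prediction error. Mix it with typical crops, and let the results be real crops too, with mixed share $w$. The new set is $2\Lambda(1-w)/w$ times heavier and inherits a fraction $w\theta$ of the error. The $r$-th moment of the error is multiplied by $2\Lambda w^{r-1}(1-w)\mathbb E\theta^r$, whose maximum over $w$ is $N(r)$. Repeating the step spreads a large error on a few crops into an error of size $\delta$ on many, while conserving the $p$-th moment. If the whole cascade is hidden inside one image, only the identity half of $Q$ carries it at full size. This gives the exponent $q$.

### 3.2 Vanilla Mixup

Under vanilla mixup, every teacher prediction is averaged over a whole image before it is reused. This improves the dependence on $K$ exponentially, but does not remove it.

**Theorem 3.** *Consider vanilla mixup on $(\rho,\delta)$-corrupted populations with $K$ images, where $\lambda<4/5$ and $\delta\le\delta_0$. Put $\rho_K=\delta\log\log K/\log K$.*

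*(1) If $\log K\ge16$ and $\max(\rho,1-\alpha)\le\rho_K/100$, then $\mathrm{Err}=0$.*

*(2) If $\log K\ge1/\delta$, there is a population in $\mathbb R^8$ with $\rho\le C\rho_K$ on which $\mathrm{Err}>0$ for every $\alpha\in[0,1]$. It satisfies Assumption 2 for every non-affine activation allowed by Assumption 1.*

The proof is in Appendix C.3. Part (1) also holds for momentum mixup if the mixed-in crop is redrawn independently, from the same image, after its label is computed. The appendix of [1] describes such a redraw on ImageNet and reports no effect on performance. In the worst case, that choice changes the tolerance by a factor of nearly $K$ or more.

**Limitation Discussion.** Our results concern the simplified model above. They do not cover the contrastive cross-entropy loss or time-varying refinement weights, and they give no quantitative width bound. The divergence example uses a designed activation, and we do not treat equality at the stability threshold. The populations in the converses of Theorems 2 and 3 have continuous crop laws, overlap with their own mixtures, and put almost all images in one class. They lie outside the unit-norm model of [1]. By Theorem 2(3), this is unavoidable for momentum mixup. We do not claim that natural images behave like these examples.

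## 4 Conclusion

In the wide-network quadratic model, the mixup weight limits any extension of the refinery's guarantee to the whole of SANE. With a refinement weight near one, the worst-case exponent for partial recovery starts to grow at $\lambda=1/2$. The exponent for exact recovery starts to grow at $2/3$, and general stability ends near $4/5$. Using an independent crop for the teacher removes most of the loss in exact-recovery tolerance.

## A Structure of the Appendix

Appendix B reduces training to a linear iteration and proves Theorem 1. Appendix C analyzes the limit of that iteration and proves Theorems 2 and 3. No theorem of [1] is used.

## B Proofs of the Results in Section 2

Unmarked function norms and inner products are those of $L^2(\nu)$. Write $\phi_u(x)=\phi(u^\top x)$. For convex $\Phi$, Jensen's inequality gives
$$\int\Phi(Mg)\,d\pi'\le\int\Phi(g)\,d\pi,\qquad \int\Phi(Pg)\,d\pi\le\int\Phi(g)\,d\pi,\qquad \int\Phi(Qg)\,d\pi\le\int\Phi(g)\,d\pi.\tag{2}$$
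In particular $\|(I-A)f\|^2\le\alpha^2\lambda\|f\|_{L^2(\pi)}^2\le\alpha^2\Lambda\|f\|^2$. The operator $\mathcal H$ is compact, has norm at most $\Gamma^2$, and satisfies
$$\langle g,\mathcal Hg\rangle=\mathbb E_u\Big|\int g(x)\phi'(u^\top x)\,x\,d\nu(x)\Big|^2.\tag{3}$$

**Lemma 1.** *Under Assumption 1, if $\phi$ is not affine and all crops share a constant nonzero coordinate, then $\mathcal H$ is injective.*

*Proof.* We use the following theorem of Hornik [18]. If $\psi$ is bounded, continuous and nonconstant, and a finite signed measure $\mu$ satisfies $\int\psi(u^\top x+b)\,d\mu=0$ for all $u,b$, then $\mu=0$.

If $\mathcal Hg=0$, the inner integral in (3) vanishes for every $u$, by continuity. Mixed queries have the same constant coordinate as the crops. Taking that coordinate of the integral, and shifting that coordinate of $u$, gives $\int g(x)\phi'(u^\top x+b)\,d\nu=0$ for all $u,b$. Hence $g=0$. ∎

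**Lemma 2.** *Let $g_0=f(W_0,\cdot)$ and $g_{t+1}=g_t-\eta\mathcal H(Ag_t-By)$. Under Assumption 1, for fixed $t$ and $\eta$, we have $\|f(W_t,\cdot)-g_t\|\to0$ in probability as $k\to\infty$.*

*Proof.* Put $f_t=f(W_t,\cdot)$ and $r_t=Af_t-By$. In step $t$, each row of $W$ moves by at most $\eta\Gamma\|r_t\|/\sqrt k$. Let $\mathcal H_t$ be defined like $\mathcal H$, with the expectation replaced by the average over the rows of $W_t$. Taylor's theorem gives
$$\|f_{t+1}-f_t+\eta\mathcal H_tr_t\|\le\frac{\eta^2\Gamma^3\|r_t\|^2}{2\sqrt k},\qquad \|\mathcal H_t-\mathcal H_0\|\le\frac{2\eta\Gamma^3}{\sqrt k}\sum_{s<t}\|r_s\|.$$
Independence of the rows gives $\mathbb E\|\mathcal H_0-\mathcal H\|_{\rm HS}^2\le\Gamma^4/k$. Since the output signs sum to zero,
$$g_0=k^{-1/2}\sum_j(-1)^j(\phi_{u_j}-\mathbb E\phi_u),\tag{4}$$
so $\mathbb E\|g_0\|^2\le\Gamma^2$. By induction on $t$, both $\|r_t\|$ and $\sqrt k\,\|f_t-g_t\|$ are bounded in probability. ∎

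**Lemma 3.** *If $\alpha^2\Lambda<4$, then $\|A\|\le3$ and $\langle Af,f\rangle\ge\zeta\|f\|^2$. Moreover, $A$ is invertible, and $A^{-1}B$ preserves nonnegativity and constants.*

*Proof.* The norm bound follows from the estimate after (2). By (2) and Cauchy–Schwarz,
$$\langle(I-A)f,f\rangle\le\alpha\lambda\|f\|_{L^2(\pi)}\|f\|_{L^2(\pi')}\le\tfrac12\alpha\sqrt\Lambda\,\|f\|^2.$$
Hence $A$ is coercive, and so invertible. Suppose $Af\ge0$, and let $f_-$ be the negative part of $f$. Since $I-A$ preserves nonnegativity, $f_-\le(I-A)f_-$. Thus $\langle Af_-,f_-\rangle\le0$, which forces $f_-=0$. Finally, $B$ preserves nonnegativity and $B1=1-\alpha w=A1$. ∎

### B.1 Proof of Theorem 1

Put $T=I-\eta\mathcal HA$. Steps 1 and 2 prove part (1), and Steps 3 and 4 prove part (2).

**Step 1: the powers of $T$ are bounded.** Work over $\mathbb C$. Let $|z|>1$ and $(z-T)f=g$ with $f\ne0$. Put
$$\omega=\eta\langle\mathcal HAf,Af\rangle/\langle f,Af\rangle.$$
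Pairing the equation with $Af$ and using Lemma 3 gives
$$|z-1+\omega|\le\frac{3\|g\|}{\zeta\|f\|},\qquad \operatorname{Re}\omega\ge\frac\zeta3|\omega|,\qquad|\omega|\le\frac{9\eta\Gamma^2}\zeta\le\frac\zeta3.$$
The last two bounds give $|1-\omega|\le1-\zeta|\omega|/6$, so $|z-1+\omega|\ge\zeta|\omega|/6$. Therefore $|z-1|\le(7/\zeta)|z-1+\omega|$, and
$$\|f\|\le C_1\|g\|/|z-1|,\qquad C_1=21/\zeta^2.$$
The operator $z-T$ is thus injective. It is a compact perturbation of $(z-1)I$, so it is invertible. For $s>1$,
$$(t+1)\|T^t\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|z|=s}z^{t+1}(z-T)^{-2}dz\Big\|\le\frac{C_1^2s^{t+2}}{s^2-1}.$$
Choosing $s^2=1+2/t$ gives $\|T^t\|\le3C_1^2$ for all $t\ge1$.

**Step 2: convergence.** For any $h_0$, define $h_{t+1}=h_t-\eta\mathcal H^{1/2}A\mathcal H^{1/2}h_t$. Then $\mathcal H^{1/2}h_t=T^t\mathcal H^{1/2}h_0$, and
$$\|h_{t+1}\|^2\le\|h_t\|^2-(2\eta\zeta-9\eta^2\Gamma^2)\|\mathcal H^{1/2}h_t\|^2\le\|h_t\|^2-\eta\zeta\|\mathcal H^{1/2}h_t\|^2.$$
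So $T^tg\to0$ for $g$ in the range of $\mathcal H^{1/2}$. This range is dense by Assumption 2, and Step 1 extends the convergence to every $g$.

The function $f_\infty=A^{-1}By$ exists by Lemma 3, and $g_t-f_\infty=T^tg_0-T^tf_\infty$. By (4),
$$\mathbb E\|T^tg_0\|^2=\mathbb E\|T^t(\phi_u-\mathbb E\phi_u)\|^2.$$
This does not depend on $k$, and it tends to zero by dominated convergence. Lemma 2 completes part (1).

**Step 3: an expanding mode.** Now let $\alpha^2\Lambda>4$. For a parameter $\beta$, define $\phi(0)=0$ and
$$\phi'(z)=\frac\alpha2+\Big(1-\frac\alpha2\Big)\sqrt2\,\exp\Big(\frac{\beta^2}4-\frac{(z-\beta)^2}2\Big).$$
This activation is increasing, analytic and non-affine, and it satisfies Assumption 1 for some $\Gamma$. For $|x|=r\le1$, a Gaussian integral gives
$$\psi(r):=\mathbb E\phi'(u^\top x)=\frac\alpha2+\Big(1-\frac\alpha2\Big)\sqrt{\frac2{1+r^2}}\exp\Big(\frac{\beta^2}4-\frac{\beta^2}{2(1+r^2)}\Big).$$
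Thus $\psi(1)=1$ and $0\le\psi\le\sqrt2$, while $\psi(r)\to\alpha/2$ as $\beta\to\infty$ for $r<1$. Let $r_\theta=(\theta^2+(1-\theta)^2)^{1/2}$. The condition $\alpha^2\Lambda>4$ is equivalent to $\lambda\alpha^2/2>1-\lambda+\lambda\alpha^2/4$. We can therefore fix a small $s_0>0$ and a large $\beta$ such that
$$\frac{\alpha\lambda\,\mathbb E\psi(r_\theta)}{s_0+1-\lambda+\lambda\,\mathbb E\psi(r_\theta)^2}>1.\tag{5}$$

Take $c_i=\sqrt\tau\,\mathbf e_0+\sqrt{1-\tau}\,\mathbf e_i\in\mathbb R^{K+1}$ with $\tau=K^{-1/3}$. Then $P=Q=I$ on $L^2(\pi)$, and Lemma 1 gives Assumption 2. Regard $\psi$ as the function $x\mapsto\psi(|x|)$.

Two independent draws $x,x'\sim\nu$ involve a common image with probability at most $4/K$. Otherwise $x^\top x'=\tau$, and $u^\top x$ and $u^\top x'$ are independent apart from their common term $\sqrt\tau\,u^\top\mathbf e_0$. Since $\phi'$ is bounded and Lipschitz, the kernel then equals $\tau(\psi(x)\psi(x')+O(\sqrt\tau))$. Consequently
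$$\|\mathcal H/\tau-\psi\otimes\psi\|_{\rm HS}^2=O\big(\tau+1/(K\tau^2)\big)\to0\qquad(K\to\infty).$$

For $s>0$ put $\chi_s=(s+\mathcal H)^{-1}\mathcal Hw$. By permutation symmetry, $\chi_s$ takes a common value $m(s)=\int\chi_s\,d\pi$ at all the $c_i$. The resolvent identity shows that $S\mapsto(s_0+S)^{-1}S$ is $1/s_0$-Lipschitz on positive semidefinite operators. Hence
$$\Big\|\chi_{s_0\tau}-\frac{\langle\psi,w\rangle}{s_0+\|\psi\|^2}\,\psi\Big\|\to0.$$
Here $\langle\psi,w\rangle=\lambda\int\psi\,d\pi'$, and $|Z|$ converges in law to $r_\theta$. So $\alpha m(s_0\tau)$ tends to the left side of (5).

Fix $K$ large enough that $\alpha m(s_0\tau)>1$. The function $m$ is continuous and tends to zero at infinity, so $\alpha m(s)=1$ for some $s>0$. For this $s$ we have $A\chi_s=\chi_s-w$, and therefore $\mathcal HA\chi_s=-s\chi_s$. Thus
$$T\chi_s=\mu\chi_s,\qquad\mu=1+\eta s>1,\qquad\chi_s(c_i)=1/\alpha.$$

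**Step 4: the initialization excites the instability.** Fix $i$. Since $c_i$ is an atom of $\nu$, there is a function $h_t$ with $(T^tg)(c_i)=\langle h_t,g\rangle$ for all $g$. Taking $g=\chi_s$ gives $\|h_t\|\ge\mu^t/(\alpha\|\chi_s\|)$.

Since $T-I$ is compact, we can choose $\mu_0\in(1,\mu)$ with no spectrum on $|z|=\mu_0$. The spectral projection $\Pi$ for $|z|>\mu_0$ is real and has finite rank, and $\|T^t(I-\Pi)\|=O(\mu_0^t)$. So $h_t$ lies within $O(\mu_0^t)$ of the fixed finite-dimensional space $\operatorname{ran}\Pi^*$.

Consider the continuous seminorm $|h|_*=(\operatorname{Var}_u\langle h,\phi_u\rangle)^{1/2}$. If $|h|_*=0$, then $\langle h,\phi_u\rangle$ is constant in $u$. Its gradient vanishes, so $h=0$ by (3) and injectivity. Thus $|\cdot|_*$ is a norm, and it is equivalent to $\|\cdot\|$ on $\operatorname{ran}\Pi^*$. It follows that $|h_t|_*\to\infty$.

Finally, $g_t(c_i)$ equals $\langle h_t,g_0\rangle$ plus a deterministic number. By (4) and the central limit theorem, as $k\to\infty$ it converges in law to a Gaussian with variance $|h_t|_*^2$. By Lemma 2, so does $f(W_t,c_i)$. Hence
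$$\limsup_{k\to\infty}\Pr(|f(W_t,c_i)|\le C_0)\le C_0/|h_t|_*,$$
which tends to zero as $t\to\infty$. A union bound over $i$ finishes the proof. ∎

## C Proofs of the Results in Section 3

### C.1 Preliminaries

Statements about functions hold almost everywhere.

**Error equations.** Since there is no intrusion, $f^\circ=(1-w)y^*+wMy^*$ equals $y^*$ on crops. By (1), it solves $Af^\circ=By^*$. Put
$$\xi=y-y^*,\qquad e=f_\infty-f^\circ=A^{-1}B\xi,\qquad\bar e=\bar y-y^*=(1-\alpha)\xi+\alpha Pe.$$
Lemma 3 gives $|e|\le2$, and $e\ge0$ whenever $\xi\ge0$. Moreover,
$$e=(1-w)\xi+wMQ\big((1-\alpha)\xi+\alpha e\big)\qquad\text{(momentum)},\tag{6}$$
$$e=(1-w)\xi+wM\bar e\qquad\text{(vanilla)}.\tag{7}$$

**Change of measure.** We have $(1-\lambda)\,d\pi=(1-w)\,d\nu$ and $\lambda\,d\pi'=w\,d\nu$. Hence, for nonnegative $g_1,g_2$,
$$(1-w)g_1\le wg_2\quad\Longrightarrow\quad\int g_1\,d\pi\le\Lambda\int g_2\,d\pi'.\tag{8}$$

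**Geometry of the examples.** A *curve point* is a vector $(1,t,\dots,t^{d-1})/\sqrt d$ with $t\in[0,1]$. An *arc* is the set of curve points whose parameter lies in an interval. A uniform point of an arc has uniform parameter.

Any $d$ distinct curve points are linearly independent, by the Vandermonde determinant. So a vector has at most one representation as a positive combination of at most $d/2$ distinct curve points. Convex combinations of curve points lie in the unit ball and have a constant first coordinate, so Lemma 1 applies to them.

Our examples use the class labels $-1$, $-1+\delta$ and $1$. Each of the last two classes has one *extra image*, uniform on its own arc. All other images have true label $-1$, and corrupted crops receive the label $1$. Thus $\xi\in\{0,2\}$ and $e\ge0$. A crop of class $-1$ with $\bar e>\delta/2$ is not recovered. All arcs in an example are disjoint.

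### C.2 Proof of Theorem 2

#### C.2.1 Proof roadmap

We treat both exponents together by taking
$$(a,r)=(1,p)\qquad\text{or}\qquad(a,r)=(1/2,q).$$
In either case $a^rN(r)\le1$, with equality if $r>1$. The excluded values of $\lambda$ are those with $a\Lambda=1$.

For the guarantees, a moment estimate alone is insufficient, because the $r$-th moment need not contract. We instead compare the moments of the error above a level $s$. The main terms cancel, and the remainder bounds the tail at level $2s$. An induction on the level then gives the endpoint exponent. For the converses, we realize the cascade of Section 3.1 with curve points, whose unique representations prevent unintended overlaps.

#### C.2.2 Auxiliary lemmas

Define $G=2$ on corrupted crops and $G=|e|$ on the others. Put
$$g=MQG,\qquad F(s)=\int(G-s)_+\,d\pi,\qquad h=\max PG.$$
Then $0\le G\le2$, and (6) gives
$$G\le wg\ \text{ on uncorrupted crops},\qquad|\bar e|\le2(1-\alpha)+PG.\tag{9}$$
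Call a level $s>0$ *admissible* if $a=1$, or if $a=1/2$ and $s\ge h$.

**Lemma 4.** *(i) For every $s>0$, $F(s)\le C(\rho+F(4s))$.*

*(ii) Let $s\le2$ be admissible, with $s\ge C\rho^{1/r}$. If $a\Lambda\ne1$, then $F(s)\le C\rho s^{1-r}$. If $a\Lambda=1$, then $F(s)\le C\rho\log(4/s)$.*

**Lemma 5.** *Let $\delta\le\delta_0$ and $L=\lceil\log_2(1/\delta)\rceil$. If $a=1/2$, let $K\ge32L$ and $\gamma=1/K$. If $a=1$, let $\gamma\in(0,0.9]$ and let $K$ be sufficiently large. Then there is a population of the form described in Appendix C.1, with $d=4L+4$, a positive mass of corrupted crops, and*
$$\rho\le C\gamma\delta^r\max(1,32\gamma L)^{r-1},$$
*such that for every $\alpha\ge1-\delta$, at least $\gamma K$ images of class $-1$ have $Pe\ge\delta$.*

#### C.2.3 Proof of the theorem

If $\alpha\ge1-\delta/8$, then (9) shows that every crop with $PG<\delta/4$ is recovered.

**Step 1: exact recovery.** Let $\rho\le c\delta^q/K$, and suppose that $h\ge\delta/4$. For small $c$, Lemma 4(ii) applies at $s=h$ with $a=1/2$. Apply Jensen's inequality on an image attaining $h$, and then both parts of Lemma 4:
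$$\frac h{2K}\le F(h/2)\le C(\rho+F(h))\le C\rho h^{1-q}.$$
So $(\delta/4)^q\le CK\rho$, which is false for small $c$. Hence $h<\delta/4$ and $\mathrm{Err}=0$.

For the converse, use Lemma 5 with $a=1/2$. If $\alpha\ge1-\delta$, some image of class $-1$ has $\bar e\ge\alpha\delta>\delta/2$. If $\alpha<1-\delta$, every corrupted crop has $\bar e\ge2(1-\alpha)>\delta/2$.

**Step 2: partial recovery.** If $\delta/8<C\rho^{1/p}$, the bound is trivial after enlarging its constant. Otherwise Markov's inequality, (2) and Lemma 4(ii) with $a=1$ give
$$\mathrm{Err}\le\pi(PG\ge\delta/4)\le\frac8\delta F(\delta/8)\le C\rho/\delta^p.$$
The converse is Lemma 5 with $a=1$, since $\bar e\ge\alpha\delta>\delta/2$ on the images it provides.

At the excluded values of $\lambda$, Steps 1 and 2 use the logarithmic bound of Lemma 4 at levels $s\ge\delta/8$. This replaces $\rho$ by $C\rho\log(1/\delta)$.

**Step 3: unit-norm crops.** A mixed query lies on the unit sphere only if $X=X'$. On the sphere we therefore have $\pi'\le\pi$ and $w\le\lambda$, and $M$ acts as the identity wherever $w>0$. By (9), $G\le\lambda QG$ on uncorrupted crops. Averaging over an image gives $PG\le2\rho+\lambda PG$. Hence $PG\le2\rho/(1-\lambda)<\delta/4$. ∎

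#### C.2.4 Proof of Lemma 4

**Step 1: comparing nearby levels.** Let $\Psi(x)=(\sqrt x-\sqrt s)_+^2$. It is convex, with derivative $(1-\sqrt{s/x})_+$. If $wg>s$, then
$$(1-w)(g-s/w)=g+s-(wg+s/w)\le g+s-2\sqrt{gs}.$$
Hence $(1-w)(wg-s)_+\le w\Psi(g)$ everywhere. Corrupted crops contribute at most $2\rho$ to $F(s)$. By (9), (8), (2) and $\Lambda<4$,
$$F(s)\le2\rho+4\int\Psi(G)\,d\pi.$$
Since $\Psi'\le1/8$ on $[s,5s/4]$ and $\Psi'\le1$ everywhere, we have $\Psi(x)\le\frac18(x-s)_++(x-5s/4)_+$. Substituting gives $F(s)\le4\rho+8F(5s/4)$. Seven iterations prove (i).

**Step 2: a tail bound from the moment balance.** Put
$$\Phi(x)=(x-s)_+^r+\frac{s^r}{64}\mathbf 1\{x\ge2s\}.$$
We claim that
$$(1-w)\Phi(wg)\le c_r\,w\,(g-s)_+^r.\tag{10}$$
The left side vanishes unless $0<w<1$ and $x:=wg-s>0$. In that case, the right side divided by $1-w$ equals
$$\frac{c_r}{w^{r-1}(1-w)}\big(x+(1-w)s\big)^r.$$
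The prefactor is at least $1$. If $1-w\ge1/8$, the expression is therefore at least $x^r+(s/8)^r\ge x^r+s^r/64$. If $1-w<1/8$, the prefactor is at least $2$, because $c_r\ge1/4$. The expression is then at least $2x^r\ge x^r+s^r\mathbf 1\{x\ge s\}$. This proves (10).

Let $s$ be admissible, and put $U=(G-s)_+$ and $V=(QG-s)_+$. Then
$$\int V^r\,d\pi\le a^r\int U^r\,d\pi,\qquad\int V\,d\pi\le aF(s).\tag{11}$$
For $a=1$ this is (2). For $a=1/2$ it holds because $PG\le s$ implies $V\le U/2$.

Also $(g-s)_+\le MV$. For $1<r\le2$ and $x,x'\ge0$ we have
$$(x+x')^r\le(x+x')(x^{r-1}+x'^{\,r-1}).$$
Jensen's inequality and the independence of $X$ and $X'$ now give
$$\int(g-s)_+^r\,d\pi'\le\mathbb E\big(\theta V(X)+(1-\theta)V(X')\big)^r\le2\,\mathbb E\theta^r\int V^r\,d\pi+2\Big(\int V\,d\pi\Big)^r.$$
When $r=1$, this holds without the last term.

Corrupted crops contribute at most $5\rho$ to $\int\Phi(G)\,d\pi$. Combining the last display with (8)–(11),
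$$\int U^r\,d\pi+\frac{s^r}{64}\,\pi(G\ge2s)\le5\rho+a^rN(r)\int U^r\,d\pi+8F(s)^r.$$
Since $a^rN(r)\le1$, we conclude that
$$\pi(G\ge2s)\le Cs^{-r}\big(\rho+F(s)^r\big),\tag{12}$$
again without the term $F(s)^r$ when $r=1$.

**Step 3: induction on the level.** Every level above an admissible level is admissible. Moreover,
$$F(4s)=2\int_{2s}^\infty\pi(G\ge2t)\,dt.\tag{13}$$

Suppose first that $r>1$. By (i), (12), (13) and the monotonicity of $F$, every admissible $s\le2$ satisfies
$$F(s)\le C_2s^{1-r}\big(\rho+F(2s)^r\big).$$
If also $s\ge(2C_2)^{1/(r-1)}\rho^{1/r}$ and $F(2s)\le\rho^{1/r}$, then
$$F(s)\le2C_2\rho s^{1-r}\le\rho^{1/r}.$$
Since $F$ vanishes on $[2,\infty)$, downward induction along the levels $2^js$ proves (ii).

Now let $r=1$, so that $a\Lambda\le1$. The inequality preceding (12) gives $F(s)\le5\rho+a\Lambda F(s)$, which settles the case $a\Lambda<1$. If $a\Lambda=1$, the integrand in (13) is at most $C\rho/t$ and vanishes for $t>1$. Part (i) then gives $F(s)\le C\rho\log(4/s)$. ∎

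#### C.2.5 Proof of Lemma 5

**Step 1: the cascade.** Fix a *seed arc* and a *bulk arc*. Let $Y_0$ be uniform on the seed arc, and set
$$Y_j=\theta_jY_{j-1}+(1-\theta_j)U_j,$$
where the $U_j$ are uniform on the bulk arc, $\theta_j\sim\mathrm{Beta}(\kappa,\kappa)$, and all draws are independent.

We use a small level $H\ge\delta$ and a seed mass $\sigma$, both chosen in Step 2, and a share $w_0\in(0,1/2]$ chosen below. Put $R=2\Lambda(1-w_0)/w_0$. Suppose that $x$ is a convex combination, with positive weights, of one seed point and $j\le L$ distinct bulk points. Let $\ell(x)$ be the weight of the seed, and define
$$v(x)=(aw_0)^j\ell(x).$$
Write $v_j=(aw_0)^j\theta_1\cdots\theta_j$. Then $v_j=v(Y_j)$ for $j\le L$, and $v_{j+1}\le v_j/2$.

We will choose sets $S_j$ of such combinations, with $S_0$ the seed arc, and give them the measures
$$\mu_j=\sigma R^j\,\mathrm{Law}(Y_j)|_{S_j}.$$
We will also choose a *terminal set* $\mathcal T\subset\bigcup_{j\ge1}S_j$ so that, for a constant $D=D(\lambda,\kappa)\ge1$,
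$$v\ge H\ \text{ on every }S_j,\qquad\sum_{j\ge1}\mu_j(S_j)\le2\sigma H^{-r},\qquad\sum_{j\ge1}\mu_j(\mathcal T)\ge\sigma H^{-r}/D.\tag{14}$$

*Case $r=1$.* Take $w_0=4H$ and $S_1=\mathcal T=\{\ell\ge1/2\}$, with no later generations. The mass of $S_1$ is $\sigma R/2$. It lies between $\sigma\Lambda/(8H)$ and $\sigma/H$, so (14) holds.

*Case $r>1$.* Take $w_0=1-1/r$. Then
$$R(aw_0)^r\,\mathbb E\theta^r=a^rN(r)=1,$$
so $R^jv_j^r$ is a martingale with mean one. For $0<s\le1$ put $\Sigma(s)=\sum_{j\ge0}R^j\Pr(v_j\ge s)$. We claim that
$$s^{-r}/R\le\Sigma(s)\le2s^{-r}.$$
For the upper bound, take any $n>\log_2(1/s)$. The martingale property gives
$$\Sigma(s)=\mathbb E\Big[R^nv_n^r\sum_{j\le n}v_j^{-r}\mathbf 1\{v_j\ge s\}\Big],$$
and the inner sum is at most $2s^{-r}$ because $v_{j+1}\le v_j/2$. For the lower bound, stop the martingale at the bounded time $\iota=\min\{j:v_j<s\}$:
$$1=\mathbb E[R^\iota v_\iota^r]\le s^r\sum_{j\ge1}R^j\Pr(v_{j-1}\ge s)=Rs^r\Sigma(s).$$

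Fix an integer $n_0\ge1$ with $2^{n_0}\ge4R$, and let $H\le2^{-n_0}$. The claim gives $\Sigma(H)-\Sigma(2^{n_0}H)\ge H^{-r}/(2R)$. So some $H'\in\{H,2H,\dots,2^{n_0-1}H\}$ satisfies
$$\Sigma(H')-\Sigma(2H')\ge H^{-r}/(2Rn_0).$$
In generation $j$ take $S_j=\{v\ge H'\}$, and let $\mathcal T$ consist of the points with $H'\le v<2H'$. Since $v_j\le2^{-j}$ and $H'\ge\delta$, no generation beyond $L$ contributes. This proves (14).

Call the nonterminal points of $\bigcup_{j\ge1}S_j$ *relay points*.

**Step 2: the crop distribution.** Put
$$m=\min\Big(\gamma,\frac1{32L}\Big),\qquad H=\frac{16D\delta\gamma}m,\qquad\sigma=\frac{mH^r}2.$$
Then $\delta\le H\le512DL\delta$, so $H$ is small enough when $\delta\le\delta_0$. By (14), the generations $j\ge1$ have total mass at most $m$, and $\mathcal T$ has mass at least $m/(2D)$.

Let $\pi$ consist of $\sum_{j\ge0}\mu_j$, the two extra images with mass $1/K$ each, and the remaining mass $b$ spread uniformly on the bulk arc. For $K\ge32L$,
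$$b\ge1-2/K-2m\ge1-1/(8L).$$
The corrupted crops are exactly the seeds.

Two independent crops almost surely involve disjoint sets of curve points. Their mixture involves between $2$ and $2L+2=d/2$ points. Hence $w=0$ on single curve points. If the mixture lies in $S_j$ with $j\ge1$, then unique representation shows that exactly one component contains a seed. The other component must be a bulk point. The first component, which we call a *parent*, lies in $S_{j-1}$.

Conversely, $Y_j\in S_j$ implies $Y_{j-1}\in S_{j-1}$ almost surely. Therefore
$$\pi'|_{S_j}=(2b/R)\,\mu_j.$$
On $S_j$ this gives $w/(1-w)=bw_0/(1-w_0)$, and so $w\ge bw_0$. Both components of such a mixture have true label $-1$, so there is no intrusion.

**Step 3: the images.** We partition the crops into sets of mass $1/K$. This is possible because $\pi$ has no atoms.

If $a=1/2$, put all generations $j\ge1$ into a single *victim* image. They fit because $m=1/K$.

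If $a=1$, divide $\mathcal T$ equally among $\lceil\gamma K\rceil$ victim images. The pieces fit because $m\le\gamma$. In each generation, sort the relay points by decreasing $v$ and cut them into images of mass $1/K$. Only the last image of a generation may be incomplete. On each nonempty relay generation, $v$ has a positive density on a bounded interval. So for large $K$, the values of $v$ within each piece differ by at most $H/(8L)$. On a complete relay image, therefore,
$$Qv\ge(1-1/(8L))\,v.\tag{15}$$

At least $K/20$ images remain unused. Indeed, when $a=1/2$ only three images have been used. When $a=1$, at most $(0.9K+1)+(K/32+L)+2$ have been used, and $K$ is large. Divide the seeds equally among the unused images, and fill every incomplete image with bulk points. The corrupted fraction of any image is at most
$$20\sigma=10mH^r\le C\gamma\delta^r\max(1,32\gamma L)^{r-1}.$$

**Step 4: propagation of the error.** Put $\tilde g=Q((1-\alpha)\xi+\alpha e)\ge0$. On seeds, $w=0$ and $e=\xi=2$, so $\tilde g\ge1\ge av$. On $S_j$ with $j\ge1$, (6) reads $e=wM\tilde g$.

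Suppose that $z$ arises from a parent $x$ with weight $\theta$. Then $v(z)=aw_0\theta v(x)$. Since $w\ge bw_0$, for any constant $t\ge0$ we obtain
$$\tilde g\ge t\,av\ \text{ on the parents of }z\quad\Longrightarrow\quad e(z)\ge b\,t\,v(z).\tag{16}$$
For small $\delta_0$ we have $\alpha\ge1-\delta\ge1-1/(8L)$. Put $\chi=(1-1/(8L))^3$, so that $\chi^L\ge1/2$.

If $a=1/2$, then $\tilde g\ge\alpha e/2$. Induction with (16) gives $e\ge\chi^jv$ on $S_j$.

If $a=1$, every parent of a relay point has $v\ge4H'$. It is therefore a seed or lies in a complete relay image. Induction with $\tilde g\ge\alpha Qe$, (15) and (16) gives $e\ge\chi^jv$ on the relay points of $S_j$. Every parent of a terminal point is a seed or a relay point. Using $\tilde g\ge\alpha e/2$ for this last step gives $e\ge\chi^jv/2$ on $\mathcal T\cap S_j$.

In both cases $e\ge H/4$ on $\mathcal T$. There are $\lceil\gamma K\rceil\le2\gamma K$ victim images, and they share $\mathcal T$ equally. On each of them,
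$$Pe\ge\frac1{2\gamma}\cdot\frac m{2D}\cdot\frac H4=\delta.\qquad∎$$

### C.3 Proof of Theorem 3

**Step 1: the guarantee.** Put $E=|\bar e|$ and $\varepsilon=2(1-\alpha)+2\rho$. By (7),
$$E\le\varepsilon+P(wME).\tag{17}$$
Let $s=\log K\ge16$, and write $\|\cdot\|_s$ for the norm of $L^s(\pi)$. Since $(1-w)w^s\le c_sw\le w/s$, equations (8) and (2) give
$$\|wME\|_s\le(4/s)^{1/s}\|E\|_s\le\Big(1-\frac{\log s}{4s}\Big)\|E\|_s.$$
With (17), this yields $\|E\|_s\le4\varepsilon s/\log s$. Each image has mass $1/K$, so $\|Pg\|_\infty\le K^{1/s}\|g\|_s$ for every $g$, where $K^{1/s}<2.75$. Using (17) again,
$$\|E\|_\infty\le12\,\varepsilon s/\log s\le0.48\,\delta.$$
All crops are therefore recovered.

Now consider momentum mixup with an independently redrawn crop. Its operator $A$ is the vanilla one, and (7) holds with $(1-\alpha)Q\xi+\alpha Pe$ in place of $\bar e$. Let $E$ be the absolute value of this function. Then (17) still holds, and its right side also bounds $|\bar e|$. The same guarantee follows.

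**Step 2: the example.** Let $J\ge2$ be an integer and $\delta\le1/32$. Put
$$\rho=32\delta/J\le1/J,\qquad\vartheta=\Pr(\theta\ge1-1/J),\qquad n=\big\lceil J/(\Lambda\rho\vartheta)\big\rceil\ge2.$$
Assume for now that $K\ge4n^J+4$. In $\mathbb R^8$ take a bulk arc and arcs $I_0,\dots,I_J$. For $0\le j\le J$, *level* $j$ consists of $n^{J-j}$ images, built as follows.

- Each image of level $j$ has corrupted fraction exactly $\rho$. Together, these corrupted crops are uniform on $I_j$.
- The clean crops of level $0$ are bulk points.
- For $j\ge1$, the clean crops of level $j$ together have the law of $\theta U+(1-\theta)U'$ conditioned on $\theta\ge1-1/J$. Here $U$ is uniform on $I_{j-1}$, $U'$ is uniform on the bulk arc, and $\theta,U,U'$ are independent.

Each of these nonatomic laws is split into disjoint equal pieces among the images of its level. Apart from the two extra images, all remaining images consist of bulk points. We arrange that the bulk crops together are uniform on their arc. The levels use at most $2n^J$ images, so the bulk mass $b$ is at least $1/2$.

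As in Lemma 5, $w=0$ on single curve points. A mixed query that equals a clean crop of level $j\ge1$ must come from a point of $I_{j-1}$ and a bulk point. So there is no intrusion, and on those crops
$$\frac w{1-w}=\frac{2\Lambda b\rho n\vartheta}{1-\rho}\ge J.$$
In particular, $w\ge1-1/J$ there.

**Step 3: accumulation of the error.** Let $z_j$ be the essential infimum of $\bar e$ on $I_j$. On a corrupted crop, $e=2$ and
$$\bar e=2(1-\alpha)+\alpha Pe\ge Pe,$$
because $Pe\le2$. On the clean crops of level $j\ge1$, (7) gives $e\ge(1-1/J)^2z_{j-1}$. Averaging over each image gives
$$z_0\ge2\rho,\qquad z_j\ge2\rho+(1-1/J)^3z_{j-1}.$$
For every $\alpha\in[0,1]$, it follows that
$$z_J\ge2\rho J(1-1/J)^{3J}\ge\rho J/32=\delta.$$
The corrupted crops of level $J$ are thus not recovered.

It remains to choose $J$. We have $\vartheta\ge cJ^{-\kappa}$, so $n\le CJ^{2+\kappa}/\delta$. Take $J=\lfloor c\log K/\log\log K\rfloor$. Since $1/\delta\le\log K$, we get $n\le C(\log K)^{3+\kappa}$. For small $c$, and then small $\delta_0$, this gives $J\ge2$ and $4n^J+4\le K$. Finally, $\rho=32\delta/J\le C\rho_K$. ∎
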